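# Second order optimality conditions for the control of a regularized phase-field fracture model in higher dimensions and with arbitrary viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking type boundary control of one time step of a phase-field fracture model with penalized irreversibility. Second order conditions with minimal gap are known for this problem in two dimensions when the viscosity is sufficiently large. We prove such conditions for every viscosity $\eta\ge0$ and in every dimension $n\ge2$, provided that the undamaged linear elastic body satisfies a Hölder-type energy decay estimate. This estimate always holds for $n=2$, and we verify it for two classes of bodies in higher dimensions. The state equation may have several solutions and a singular linearization, so the conditions are stated with Fritz John multipliers. There is no two-norm discrepancy. The main tool is a regularity theorem for all weak solutions of the coupled system. An example with a measurable elasticity tensor shows that, without the decay estimate, the sufficient condition can fail to give local optimality in three dimensions, however large the viscosity is.

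## 1. Introduction

The subject of this paper is the optimal control problem

$$
\min_{q\in Q_{\rm ad},\ \mathbf u}\quad J(q,\mathbf u):=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|_\Gamma^2 \tag{NLP}
$$

$$
\text{subject to}\quad A(\mathbf u)+R(\varphi;\gamma)=Bq. \tag{EL}
$$

The state $\mathbf u=(u,\varphi)$ consists of the displacement of a body $\Omega\subset\mathbb R^n$ and a phase-field, which equals $1$ in intact and $0$ in broken material. The control $q$ is a surface load subject to box constraints. The operators are defined in Section 2.

Equation (EL) is the Euler–Lagrange system for one time step of the Ambrosio–Tortorelli approximation of brittle fracture, cf. [3]. The operator $A$ contains a viscous term with weight $\eta$, and $R$ penalizes healing with a finite weight $\gamma$. Neitzel, Wick and Wollner [18, 19] introduced the control problem and studied first order conditions and the limit $\gamma\to\infty$.

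The closest earlier result is due to Hehl and Neitzel [13, Theorems 4.4 and 4.6]. Using the abstract theory of [6], they show that the Hessian of the reduced functional is nonnegative on the critical cone at a local minimizer, and that positivity at a stationary point implies quadratic growth in $L^2(\Gamma)$. They assume $n=2$, and they take $\eta$ so large that (EL) is uniquely solvable with a coercive linearization. A condition on the viscosity also underlies their analysis of the SQP method [14]; see also the thesis [12].

Each restriction reflects a difficulty. Meyers-type estimates place the elastic energy density only in a Lebesgue space with exponent slightly above $1$, which yields a continuous phase-field only in the plane. For scalar displacements, Babadjian, Millot and Rodiac [1] obtain regularity in all dimensions from De Giorgi's theorem, but that theorem is false for elliptic systems [7]. Moreover, for any fixed $\eta$, uniqueness and coercivity can break down at the peak load (Remark 3.10).

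We replace both restrictions by one hypothesis on the linear, undamaged body, Assumption 2.1. Under this hypothesis we prove the following.

- Every weak solution of (EL) with bounded load is Hölder continuous up to the boundary, with a bound for $u$ that is linear in the load (Theorem 3.5).
- For all $\gamma,\eta\ge0$, every local minimizer satisfies a second order necessary condition of Fritz John type (Theorem 4.5). At a KKT point, the strict form of that condition implies quadratic growth. It is equivalent to quadratic growth if there is no abnormal multiplier (Theorem 4.7).
- If the previous phase-field is continuous and $\eta$ exceeds a threshold independent of $\gamma$, the two theorems of [13] hold in their original reduced form in dimension $n$ (Corollary 4.8).

Assumption 2.1 is automatic for $n=2$, so the results of [13] are included. It also holds in every dimension for continuous elasticity tensors on domains with edges, such as a circular cylinder clamped at one end. In three dimensions it holds for homogeneous isotropic bodies on creased Lipschitz domains, such as a box clamped at one face (Proposition 5.1). Theorem 5.2 shows that it cannot be omitted for $n=3$.

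Several ideas are borrowed. The use of the weak Harnack inequality to find scales of small oscillation comes from the theory of harmonic maps and related systems [5, 9]. We combine it with Campanato's comparison method [8] and with spaces of functionals like those in [11]. Second order conditions with a maximum over Fritz John multipliers, and their link to growth of the constraint violation, go back to Levitin, Milyutin and Osmolovskii [16]; see also [2]. Lemma 4.3 is an instance of the higher order polyhedricity studied in [21]. Vexler [20] recently obtained no-gap conditions for scalar semilinear equations with singular linearizations. There the control is distributed, and unique continuation excludes abnormal multipliers when the inactive set has positive measure. Our control acts only on the boundary and in only one of the two equations, so we allow abnormal multipliers.

Section 2 fixes the setting, Section 3 treats the state equation, and Section 4 contains the optimality conditions. Section 5 discusses Assumption 2.1.

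## 2. Problem Setting, Standing Assumptions, and Notation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be closed and nonempty, with $\mathcal H^{n-1}(\Gamma_D\cap B_r(x))\ge cr^{n-1}$ for $x\in\Gamma_D$ and $r\le1$. Put $\Gamma=\partial\Omega\setminus\Gamma_D$. This includes the Gröger regular polygons of [13] with nonempty Dirichlet part.

The elasticity tensor $\mathbb C$ is measurable, bounded, symmetric and uniformly positive definite on symmetric matrices, and $e(u)$ is the symmetric gradient. We fix $\varepsilon,\alpha>0$, $\kappa\in(0,1)$, $\gamma,\eta\in[0,\infty)$ and a measurable previous phase-field $0\le\varphi^-\le1$. The target satisfies $u_d\in L^m(\Omega;\mathbb R^n)$ with $m\ge2$ and $m>n/2$, so $L^2$ suffices for $n\le3$. Let

$$
V_u=\{v\in H^1(\Omega;\mathbb R^n):v=0\text{ on }\Gamma_D\},\qquad V_\varphi=H^1(\Omega),\qquad V=V_u\times V_\varphi,
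$$

$$
Q=L^2(\Gamma;\mathbb R^n),\qquad Q_{\rm ad}=\{q\in Q:q_a\le q\le q_b\text{ componentwise}\},
$$

where $q_a\le q_b$ belong to $L^\infty(\Gamma;\mathbb R^n)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and add the index $\Gamma$ for those of $Q$. Korn's inequality $\|v\|_{H^1}\le c\|e(v)\|$ holds on $V_u$.

With $g(\varphi)=(1-\kappa)\varphi^2+\kappa$ and $\mathbf v=(v^u,v^\varphi)$, set

$$
\begin{aligned}
\langle A(\mathbf u),\mathbf v\rangle={}&(g(\varphi)\mathbb Ce(u),e(v^u))+\varepsilon(\nabla\varphi,\nabla v^\varphi)-\tfrac1\varepsilon(1-\varphi,v^\varphi)\\
&+\eta(\varphi-\varphi^-,v^\varphi)+(1-\kappa)(\varphi\,\mathbb Ce(u):e(u),v^\varphi),\\
\langle R(\varphi;\gamma),\mathbf v\rangle={}&\gamma([(\varphi-\varphi^-)^+]^3,v^\varphi),\qquad \langle Bq,\mathbf v\rangle=(q,v^u)_\Gamma,
\end{aligned}
$$

and $F(\mathbf u)=A(\mathbf u)+R(\varphi;\gamma)$. A *weak solution* of (EL) is an element of $V_u\times(V_\varphi\cap L^\infty)$ that satisfies (EL) for all test functions in this space. If also $q\in Q_{\rm ad}$, the pair $(q,\mathbf u)$ is *feasible*.

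For $x\in\overline\Omega$ write $\Omega_r=\Omega_r(x)=\Omega\cap B_r(x)$. Let $V_u(x,r)$ and $V_\varphi(x,r)$ be the subspaces of functions vanishing outside $B_r(x)$, and let $\operatorname{av}_E$ denote the mean over $E$. For $v\in V_u$, put $v_{x,r}=0$ if $B_r(x)$ meets $\Gamma_D$, and $v_{x,r}=\operatorname{av}_{\Omega_r}v$ otherwise. There are $r_0\in(0,1]$ and $\Lambda\ge2$ such that, for $r\le r_0$, we have $|\Omega_r|\ge cr^n$ and the Poincaré and trace inequalities

$$
\|v\|^2+r\|v\|^2_{L^2(\partial\Omega)}\le cr^2\|\nabla v\|^2\qquad\text{for }v\in V_u(x,r)\text{ or }V_\varphi(x,r), \tag{2.1}
$$

$$
\|v-v_{x,r}\|_{L^2(\Omega_r)}\le c\|\nabla v\|_{L^{2n/(n+2)}(\Omega_{\Lambda r})}\qquad\text{for }v\in V_u. \tag{2.2}
$$

The next hypothesis is in force until the end of Section 4. Lemmas 3.1 and 3.2 do not use it.

**Assumption 2.1 (Regularity of the undamaged body).** There are $\mu_0>n-2$ and $c_0>0$ such that, for $x\in\overline\Omega$ and $0<\rho\le r\le r_0$,

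$$
\int_{\Omega_\rho}|\nabla v|^2\le c_0\Big(\frac\rho r\Big)^{\mu_0}\int_{\Omega_r}|\nabla v|^2 \tag{2.3}
$$

whenever $v\in V_u$ and $(\mathbb Ce(v),e(\phi))=0$ for all $\phi\in V_u(x,r)$.

We use three classical facts. The first two follow from the interior estimates [10, Theorems 8.18 and 8.22] after bi-Lipschitz flattening and even reflection, with $r_0$ decreased and $\Lambda$ increased if necessary.

**(F1)** *De Giorgi's estimate.* Inequality (2.3) holds with some exponent greater than $n-2$ for every $v\in V_\varphi$ satisfying $(\nabla v,\nabla\psi)=0$ for all $\psi\in V_\varphi(x,r)$. We decrease $\mu_0$ so that $\mu_0\le n$ and the same exponent serves here.

**(F2)** *Weak Harnack inequality.* Let $\Lambda r\le r_0$, $b\ge0$, and let $w\in V_\varphi$ be nonnegative in $\Omega_{\Lambda r}$. If $(\nabla w,\nabla\psi)\ge-b(1,\psi)$ for all bounded $0\le\psi\in V_\varphi(x,\Lambda r)$, then $\operatorname{av}_{\Omega_r}w\le c(\operatorname{ess\,inf}_{\Omega_r}w+br^2)$.

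**(F3)** *Iteration lemma* [8, Chapter III, Lemma 2.1]. Let $0<\mu<\mu_0$, and let $\Phi\ge0$ be nondecreasing with $\Phi(\rho)\le c_1((\rho/r)^{\mu_0}+\delta)\Phi(r)+Kr^\mu$ for $\rho\le r\le r_1$. If $\delta\le\delta_0(c_1,\mu,\mu_0)$, then $\Phi(\rho)\le c((\rho/r)^\mu\Phi(r)+K\rho^\mu)$.

Fix $\theta\in(0,1)$ with

$$
\mu:=n-2+2\theta<\mu_0,\qquad \theta\le2-n/m,
$$

and put $s=\max\{2,(n-1)/(1-\theta)\}$. We use the Morrey norm

$$
[f]=\sup_{x\in\overline\Omega,\ r\le r_0}r^{-\mu}\int_{\Omega_r(x)}|f|.
$$

For $i\in\{u,\varphi\}$, let $W_i\subset V_i$ and $W_i^\times\subset V_i^*$ be the Banach spaces defined by finiteness of the norms

$$
\|v\|_{W_i}=\|v\|_{H^1}+[|\nabla v|^2]^{1/2},\qquad
\|\ell\|_{W_i^\times}=\|\ell\|_{V_i^*}+\sup_{x,\,r\le r_0}\ \sup_{0\ne v\in V_i(x,r)}\frac{|\langle\ell,v\rangle|}{r^{\mu/2}\|\nabla v\|}.
$$

Set $W=W_u\times W_\varphi$ and $W^\times=W_u^\times\times W_\varphi^\times$. By Morrey's Dirichlet growth theorem, $W_i\hookrightarrow C^{0,\theta}(\overline\Omega)$. Hence $W_i$ is compactly embedded in $C(\overline\Omega)$.

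The following inequality is of a classical type, cf. [17].

**Lemma 2.2.** *For $\psi\in H^1(\Omega)$ and $0<\rho\le1$,*

$$
\int_\Omega|f|\psi^2\le c[f]\big(\rho^{2\theta}\|\nabla\psi\|^2+\rho^{2\theta-2}\|\psi\|^2\big). \tag{2.4}
$$

*The functionals $(f,\nabla\cdot)$, $(f,\cdot)$, $(u_d,\cdot)$ and $(q,\cdot)_\Gamma$ have $W_i^\times$-norms bounded by constant multiples of $[|f|^2]^{1/2}$, $[f]$, $\|u_d\|_{L^m}$ and $\|q\|_{L^s(\Gamma)}$, respectively.*

*Proof.* Extend $f$ by zero, and extend $\psi$ by an operator bounded in both $L^2$ and $H^1$. Let $\psi_k$ be the piecewise mean of $\psi$ on the dyadic grid with side $\rho_k=2^{-k}\rho$. Every function $\phi$ that is piecewise constant on this grid satisfies $\int|f|\phi^2\le c[f]\rho_k^{2\theta-2}\int\phi^2$. We apply this to $\psi_0$ and to the differences $\psi_k-\psi_{k-1}$, whose $L^2$-norms are at most $c\rho_k\|\psi\|_{H^1}$. Summing the square roots and using Fatou's lemma gives (2.4).

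The bound for $(f,\nabla\cdot)$ is immediate. For $v\in V_i(x,r)$, (2.4) and (2.1) give

$$
|(f,v)|\le\Big(\int_{\Omega_r}|f|\Big)^{1/2}\Big(\int|f||v|^2\Big)^{1/2}\le c[f]r^{\mu/2}\|\nabla v\|.
$$

For the last two functionals, Hölder's inequality and (2.1) produce the factors $r^{n/2+1-n/m}$ and $r^{n/2-(n-1)/s}$. Both are at most $r^{\mu/2}$. The bounds in $V_i^*$ follow in the same way. $\square$

## 3. The State Equation and the Control-to-State Operator

In Lemma 3.1 and Subsections 3.1 and 3.4, constants are independent of $x,r,q,\gamma,\eta$ and of the chosen solution, unless indicated. Elsewhere they may depend on $\gamma$, $\eta$ and the reference state.

**Lemma 3.1.** *For every $q\in Q$ there is a weak solution of (EL). Every weak solution satisfies $0\le\varphi\le1$ and $\|u\|_{H^1}\le c\|q\|_\Gamma$.*

*Proof.* Equation (EL) is the Euler–Lagrange equation of

$$
\frac12\int_\Omega\Big(g(\varphi)\mathbb Ce(u):e(u)+\varepsilon|\nabla\varphi|^2+\frac{(1-\varphi)^2}\varepsilon+\eta(\varphi-\varphi^-)^2+\frac\gamma2[(\varphi-\varphi^-)^+]^4\Big)-(q,u)_\Gamma.
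$$

Truncating $\varphi$ to $[0,1]$ does not increase this energy, so the direct method gives a minimizer in $V_u\times(V_\varphi\cap L^\infty)$. For the bounds, test (EL) with $(0,\min\{\varphi,0\})$, $(0,(\varphi-1)^+)$ and $(u,0)$. $\square$

### 3.1. Regularity Results

For measurable $a\colon\Omega\to[\kappa,1]$, define the coercive operators

$$
\langle L_au,v\rangle=(a\mathbb Ce(u),e(v)),\qquad \langle L_0\varphi,\psi\rangle=\varepsilon(\nabla\varphi,\nabla\psi)+(\varphi,1)(1,\psi)
$$

on $V_u$ and $V_\varphi$. We begin with a local Meyers estimate.

**Lemma 3.2.** *There are $p>2$ and $c>0$, independent of $a$, with the following property. If $r\le r_0$, $u\in V_u$ and $\langle L_au,v\rangle=(q,v)_\Gamma$ for all $v\in V_u(x,r)$, then*

$$
\big(\operatorname{av}_{\Omega_{r/2}}|\nabla u|^p\big)^{2/p}\le c\big(\operatorname{av}_{\Omega_r}|\nabla u|^2+\|q\|_\infty^2\big).
$$

*Proof.* Let $x'\in\overline\Omega$ and $B_{2\rho}(x')\subset B_r(x)$. Let $\zeta$ be a standard cutoff between $B_\rho(x')$ and $B_{2\rho}(x')$, and put $w=u-u_{x',2\rho}$. Then $\zeta w\in V_u$. Test with $\zeta^2w$. By (2.1), the boundary term is at most $c\rho^{n/2}\|q\|_\infty\|\nabla(\zeta w)\|$. Korn's inequality for $\zeta w$ and Young's inequality give

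$$
\int_{\Omega_\rho(x')}|\nabla u|^2\le\frac c{\rho^2}\int_{\Omega_{2\rho}(x')}|w|^2+c\rho^n\|q\|_\infty^2.
$$

By (2.2), the function $f=1_\Omega|\nabla u|+\|q\|_\infty$ therefore satisfies

$$
\operatorname{av}_{B'}f^2\le c\big(\operatorname{av}_{(4\Lambda+1)B'}f^{2n/(n+2)}\big)^{(n+2)/n}
$$

for every ball $B'$ with $(4\Lambda+1)B'\subset B_r(x)$. Gehring's lemma [8, Chapter V] and a covering argument give the claim. $\square$

For $u\in V_u$, let $w$ be its orthogonal projection onto $V_u(x,r)$ with respect to $(\mathbb Ce(\cdot),e(\cdot))$. Assumption 2.1 applies to $u-w$, so

$$
\int_{\Omega_\rho}|\nabla u|^2\le c\Big(\frac\rho r\Big)^{\mu_0}\int_{\Omega_r}|\nabla u|^2+c\|\nabla w\|^2\qquad(\rho\le r). \tag{3.1}
$$

If $L_au=\ell$, then for every constant $a_0\in[\kappa,1]$,

$$
a_0(\mathbb Ce(w),e(w))=((a_0-a)\mathbb Ce(u),e(w))+\langle\ell,w\rangle. \tag{3.2}
$$

**Lemma 3.3.** *The operator $L_0\colon W_\varphi\to W_\varphi^\times$ is an isomorphism. If $a\in C(\overline\Omega)$, so is $L_a\colon W_u\to W_u^\times$.*

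*Proof.* Both operators are bounded and injective. Let $u\in V_u$ solve $L_au=\ell\in W_u^\times$. Then (3.2) with $a_0=a(x)$ gives

$$
\|\nabla w\|^2\le c(\operatorname{osc}_{\Omega_r}a)^2\int_{\Omega_r}|\nabla u|^2+cr^\mu\|\ell\|_{W_u^\times}^2.
$$

The oscillation is uniformly small for small $r$, so (3.1) and (F3) show that $u\in W_u$. For $L_0$, move the constant function $(\varphi,1)$ to the right-hand side and argue in the same way with (F1). $\square$

Continuity of $\varphi$ is not yet known. We show instead that $\varphi$ is nearly constant in the mean at all but a bounded number of scales. For a weak solution with load $q\in L^\infty$ and a point $x\in\overline\Omega$, put

$$
\omega(r)=\inf_{t\in[0,1]}\operatorname{av}_{\Omega_r}|\varphi-t|,\qquad \Phi(r)=\int_{\Omega_r}|\nabla u|^2+Dr^n\|q\|_\infty^2.
$$

**Lemma 3.4.** *There are constants $D\ge1$, $\tau\in(0,1/\Lambda]$ and $\delta>0$ such that $r\le r_0$ and $\omega(r)\le\delta$ imply $\Phi(\tau r)\le\tau^\mu\Phi(r)$.*

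*Proof.* Let $t$ attain the infimum, and set $a=g(\varphi)$ and $a_0=g(t)$. Then $|a-a_0|\le\min\{1,2|\varphi-t|\}$. Use the projection $w$ for the radius $r/2$. By (3.2), (2.1), Hölder's inequality and Lemma 3.2,

$$
\|\nabla w\|^2\le c\int_{\Omega_{r/2}}|a-a_0|^2|\nabla u|^2+cr^n\|q\|_\infty^2\le c\big(\delta^{1-2/p}+D^{-1}\big)\Phi(r).
$$

Since $\mu_0\le n$, (3.1) gives $\Phi(\tau r)\le c(\tau^{\mu_0}+\delta^{1-2/p}+D^{-1})\Phi(r)$, with $c$ independent of $\tau,\delta,D$. As $\mu<\mu_0$, we can choose first $\tau$ and then $\delta$ and $D$. $\square$

**Theorem 3.5.** *Let Assumption 2.1 hold, and let $\mathbf u$ be any weak solution of (EL) with $q\in L^\infty(\Gamma;\mathbb R^n)$.*

*(a) We have $\mathbf u\in W$, with*

$$
\|u\|_{W_u}\le c(\eta)\|q\|_\infty,\qquad \|\varphi\|_{W_\varphi}\le c(\gamma,\eta)(1+\|q\|_\infty^2).
$$

*(b) If $\varphi^-\in C(\overline\Omega)$, there is $c_*\ge1$, independent of $q,\gamma,\eta$, such that $\|u\|_{W_u}\le c_*\|q\|_\infty$ whenever $\eta^\theta\ge c_*(1+\|q\|_\infty^2)$.*

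*Proof.* (1) Fix $x\in\overline\Omega$ and put $r_k=\tau^kr_0$. Call $k$ *good* if $\omega(r_k)\le\delta$, and *bad* otherwise. If at most $N$ indices below $k$ are bad, then Lemma 3.4, the monotonicity of $\Phi$ and Lemma 3.1 give

$$
\Phi(r_k)\le\tau^{\mu(k-N)}\Phi(r_0)\le c\tau^{-\mu N}\|q\|_\infty^2\,r_k^\mu. \tag{3.3}
$$

To estimate $u$, it therefore suffices to bound the number of bad indices uniformly in $x$.

(2) Put $b=(\varepsilon^{-1}+\eta)/\varepsilon$. The elastic and penalty terms in the phase-field equation are nonnegative, so

$$
(\nabla\varphi,\nabla\psi)\le b(1,\psi)\qquad\text{for all }0\le\psi\in V_\varphi\cap L^\infty.
$$

Let $M_k=\operatorname{ess\,sup}_{\Omega_{r_k}}\varphi\in[0,1]$. Applying (F2) to $M_{k-1}-\varphi$ yields

$$
\omega(r_k)\le c(M_{k-1}-M_k+br_k^2)\qquad(k\ge1).
$$

Sum over all $k\ge1$ with $br_k^2\le1$. The differences telescope and the remaining series is geometric, so the sum is at most $3c$. Hence at most $3c/\delta$ of these indices are bad. The number of other indices is bounded in terms of $\eta$. This proves the estimate for $u$ in (a).

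The phase-field equation can be written as $L_0\varphi=f$, where

$$
f=(\varphi,1)+\frac{1-\varphi}\varepsilon-\eta(\varphi-\varphi^-)-\gamma[(\varphi-\varphi^-)^+]^3-(1-\kappa)\varphi\,\mathbb Ce(u):e(u). \tag{3.4}
$$

We now know that $[f]\le c(\gamma,\eta)(1+\|q\|_\infty^2)$. By Lemma 2.2 and density, the equation holds for all test functions in $V_\varphi$. Lemma 3.3 completes the proof of (a).

(3) Let $\varphi^-$ be continuous and $\eta\ge1$. Given $\delta'>0$, choose a Lipschitz function $\chi$ with $0\le\chi\le\varphi^-\le\chi+\delta'$, and put $w=\varphi-\chi$. Then $|w|\le1$. For $k\ge1$, let $\zeta$ be a cutoff between $B_{r_k}(x)$ and $B_{r_{k-1}}(x)$, and test the phase-field equation with $\zeta^2w$. The penalty term is nonnegative because $\chi\le\varphi^-$. Moreover,

$$
(\varphi-\varphi^-)w\ge w^2-\delta',\qquad \nabla\varphi\cdot\nabla(\zeta^2w)\ge-\tfrac12\zeta^2|\nabla\chi|^2-2|\nabla\zeta|^2.
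$$

It follows that

$$
\eta\int_{\Omega_{r_k}}w^2\le c\eta\delta'r_k^n+c_\chi r_k^{n-2}+c\Phi(r_{k-1}),
$$

and hence

$$
\omega(r_k)^2\le c\delta'+c_\chi r_k^2+c_\chi\frac{1+r_k^{2-n}\Phi(r_{k-1})}{\eta r_k^2},
$$

where $c$ does not depend on $\chi$. Fix $\delta'$ with $c\delta'\le\delta^2/3$. Then there are $k_1\ge1$ and $c_1\ge1$ such that $k$ is good whenever

$$
k\ge k_1\quad\text{and}\quad \eta r_k^2\ge c_1\big(1+r_k^{2-n}\Phi(r_{k-1})\big). \tag{3.5}
$$

Call $k$ *exceptional* if $k<k_1$, or if $k$ is bad and $br_k^2\le1$, or if $1/b<r_k^2<2c_1/\eta$. The ratio $b/\eta$ is bounded for $\eta\ge1$. Together with step (2), this bounds the number of exceptional indices independently of $x,q,\gamma,\eta$.

We show by induction that every other index $k$ is good. By the induction hypothesis and (3.3), $\Phi(r_{k-1})\le c_2\|q\|_\infty^2r_k^\mu$ with a uniform constant $c_2$. If $br_k^2\le1$, then $k$ is good because it is not exceptional. Otherwise $\eta r_k^2\ge2c_1\ge1$. If $\eta^\theta\ge2c_1c_2\|q\|_\infty^2$, we then also have

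$$
\eta r_k^2\ge(\eta r_k^2)^\theta\ge2c_1c_2\|q\|_\infty^2r_k^{2\theta}\ge2c_1r_k^{2-n}\Phi(r_{k-1}).
$$

Thus (3.5) holds and $k$ is good. Now (3.3) proves (b). $\square$

**Corollary 3.6.** *Every sequence of feasible pairs has a subsequence such that $q_k\rightharpoonup q$ in $Q$, $\varphi_k\to\varphi$ uniformly and $u_k\to u$ in $V_u$, with a feasible limit. If $q_k\to q$ strongly in $Q$, then $\mathbf u_k\to\mathbf u$ in $W$ along this subsequence.*

*Proof.* By Theorem 3.5, we may assume that $q_k\rightharpoonup q\in Q_{\rm ad}$, and that $\varphi_k\to\varphi$ uniformly and weakly in $H^1$. Then $L_{g(\varphi_k)}\to L_{g(\varphi)}$ in operator norm, both from $V_u$ to $V_u^*$ and from $W_u$ to $W_u^\times$. Since $B\colon Q\to V^*$ is compact, $u_k$ converges in $V_u$. The functions $f_k$ given by (3.4) then converge in $L^1$, so the limit is feasible.

On $Q_{\rm ad}$, strong convergence in $Q$ implies convergence in $L^s(\Gamma)$. In that case Lemmas 2.2 and 3.3 give $u_k\to u$ in $W_u$. Hence $[f_k-f]\to0$, and $\varphi_k\to\varphi$ in $W_\varphi$. $\square$

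### 3.2. Differentiability Results

We differentiate in $W$, but the remainders must be controlled in the weaker norm of $V$.

**Proposition 3.7.** *The map $F\colon W\to W^\times$ is twice continuously differentiable. For $\mathbf u,\mathbf z\in W$, the forms $\langle F'(\mathbf u)\cdot,\cdot\rangle$ and $\langle F''(\mathbf u)[\cdot,\cdot],\mathbf z\rangle$ extend to bounded symmetric bilinear forms on $V$. For $\mathbf w\in W$,*

$$
\|F(\mathbf u+\mathbf w)-F(\mathbf u)-F'(\mathbf u)\mathbf w\|_{V^*}\le c(\|\mathbf u\|_W+\|\mathbf w\|_W)\|\mathbf w\|_W\|\mathbf w\|_V, \tag{3.6}
$$

$$
\big|\langle F(\mathbf u+\mathbf w)-F(\mathbf u)-F'(\mathbf u)\mathbf w-\tfrac12F''(\mathbf u)[\mathbf w,\mathbf w],\mathbf z\rangle\big|\le c\|\mathbf z\|_W\|\mathbf w\|_W\|\mathbf w\|_V^2. \tag{3.7}
$$

*Proof.* Define

$$
T(\mathbf v_1,\mathbf v_2,\mathbf v_3,\mathbf v_4)=(1-\kappa)\int_\Omega v_1^\varphi v_2^\varphi\,\mathbb Ce(v_3^u):e(v_4^u).
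$$

Then $\langle F(\mathbf u),\mathbf v\rangle$ is the sum of a term affine in $\mathbf u$, the penalty term, and $T(\mathbf u,\mathbf u,\mathbf u,\mathbf v)+T(\mathbf v,\mathbf u,\mathbf u,\mathbf u)$. By Lemma 2.2, the last two terms come from bounded trilinear maps $W^3\to W^\times$. The penalty is a $C^2$ superposition operator on $L^\infty$. This proves differentiability.

By (2.4) and $W_\varphi\hookrightarrow L^\infty$, the quantity $\|v^\varphi\nabla w^u\|$ is bounded both by $c\|\mathbf v\|_V\|\mathbf w\|_W$ and by $c\|\mathbf v\|_W\|\mathbf w\|_V$. Hence $T$ is bounded when any two of its arguments are measured in $W$ and the other two in $V$. This gives the extensions. The symmetry of $F'(\mathbf u)$ follows from that of $\mathbb C$.

The expression $\langle F''(\mathbf u)[\mathbf d_1,\mathbf d_2],\mathbf v\rangle$ is a sum of values of $T$ at permutations of $(\mathbf u,\mathbf d_1,\mathbf d_2,\mathbf v)$ and of the term $6\gamma((\varphi-\varphi^-)^+d_1^\varphi d_2^\varphi,v^\varphi)$. Measure any one of $\mathbf d_1,\mathbf d_2,\mathbf v$ in $W$ and the other two in $V$. The resulting trilinear form has norm at most $c\|\mathbf u\|_W$ and is Lipschitz continuous in $\mathbf u\in W$. Taylor's formula gives (3.6) and (3.7). $\square$

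Explicitly,

$$
\begin{aligned}
\langle F''(\mathbf u)[\mathbf d,\mathbf d],\mathbf z\rangle={}&2(1-\kappa)\int_\Omega\big((d^\varphi)^2\mathbb Ce(u)+2\varphi d^\varphi\mathbb Ce(d^u)\big):e(z^u)\\
&+2(1-\kappa)\int_\Omega z^\varphi\big(2d^\varphi\mathbb Ce(u)+\varphi\mathbb Ce(d^u)\big):e(d^u)\\
&+6\gamma\int_\Omega(\varphi-\varphi^-)^+(d^\varphi)^2z^\varphi.
\end{aligned} \tag{3.8}
$$

### 3.3. The Linearized and the Adjoint Equation

By symmetry, the following lemma covers both equations.

**Lemma 3.8.** *Let $\mathbf u\in W$. Then $F'(\mathbf u)$ is Fredholm of index zero both from $V$ to $V^*$ and from $W$ to $W^\times$. Its kernel $\mathcal N$ in $V$ is contained in $W$. In either setting, its range consists of the functionals that vanish on $\mathcal N$. In particular, $\mathbf d\in V$ and $F'(\mathbf u)\mathbf d\in W^\times$ imply $\mathbf d\in W$.*

*Proof.* Write $F'(\mathbf u)=P+K$ with

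$$
P\mathbf d=\big(L_{g(\varphi)}d^u,\ L_0d^\varphi+2(1-\kappa)\varphi\,\mathbb Ce(u):e(d^u)\big).
$$

The operator $P$ is triangular, and it is an isomorphism in both settings by Lemmas 2.2 and 3.3. The remainder $K$ involves only the undifferentiated function $d^\varphi$, and

$$
\|K\mathbf d\|_{W^\times}\le c\|d^\varphi\|_\infty,\qquad \|K\mathbf d\|_{V^*}\le c\|(1+|\nabla u|)d^\varphi\|.
$$

The first bound makes $K$ compact on $W$. The second makes it compact on $V$, by (2.4) with small $\rho$ and Rellich's theorem. This proves the Fredholm properties.

By symmetry, $F'(\mathbf u)V$ is the annihilator $\mathcal N^\perp$. Since $W^\times$ contains all bounded functions, $W^\times\cap\mathcal N^\perp$ has codimension $\dim\mathcal N$ in $W^\times$. It contains $F'(\mathbf u)W$, so

$$
\dim(\mathcal N\cap W)=\operatorname{codim}F'(\mathbf u)W\ge\dim\mathcal N.
$$

Hence $\mathcal N\subset W$ and $F'(\mathbf u)W=W^\times\cap\mathcal N^\perp$. $\square$

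### 3.4. Unique Solvability for Large Viscosity

**Proposition 3.9.** *Let Assumption 2.1 hold, let $\varphi^-\in C(\overline\Omega)$, and put $q_{\max}=\sup_{q\in Q_{\rm ad}}\|q\|_\infty$. There is $c^*$, independent of $\gamma$, $\eta$ and $Q_{\rm ad}$, such that the following holds if*

$$
\eta^\theta\ge c^*(1+q_{\max}^2). \tag{3.9}
$$

*For each $q\in Q_{\rm ad}$, (EL) has exactly one weak solution $G(q)$, and $F'(G(q))$ is invertible.*

*Proof.* Take $c^*\ge c_*$. For two solutions, put $w=u_1-u_2$, $\psi=\varphi_1-\varphi_2$ and $S=|\nabla u_1|+|\nabla u_2|$. Test the difference of the equations with $(w,0)$ and $(0,\psi)$. Since the penalty is monotone,

$$
\|\nabla w\|\le c\|S\psi\|,\qquad \varepsilon\|\nabla\psi\|^2+\eta\|\psi\|^2\le c\|\nabla w\|\|S\psi\|\le c\|S\psi\|^2.
$$

Theorem 3.5(b) and (2.4) with $\rho=\eta^{-1/2}$ give

$$
\|S\psi\|^2\le cq_{\max}^2\eta^{-\theta}\big(\|\nabla\psi\|^2+\eta\|\psi\|^2\big).
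$$

For large $c^*$ this forces $\psi=0$ and $w=0$. An element $(w,\psi)$ of the kernel of $F'(\mathbf u)$ at $\mathbf u=G(q)$ satisfies the same inequalities with $S=|\nabla u|$, and therefore vanishes. Lemma 3.8 gives invertibility. $\square$

**Remark 3.10.** Some relation between $\eta$ and the load is needed here. Take $\Omega=(0,1)^2$, $\Gamma_D=\{x_1=0\}$, $\mathbb C=\mathrm{id}$, $\varphi^-=1$ and $\kappa<1/5$, and put $\beta=(1-\kappa)/(\varepsilon^{-1}+\eta)$. Then $u=(ax_1,0)$ and $\varphi=(1+\beta a^2)^{-1}$ solve (EL). The load is $(\ell(a),0)$ on $\{x_1=1\}$ and zero elsewhere, where $\ell(a)=ag(\varphi)$. The derivative

$$
\ell'(a)=\kappa+(1-\kappa)\frac{1-3\beta a^2}{(1+\beta a^2)^3}
$$

is positive for small and large $a$, and negative at $\beta a^2=1$. Thus, for every $\eta$, some loads have at least three states. At the local maximum of $\ell$, differentiating the state with respect to $a$ gives a nonzero element of $\mathcal N$.

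## 4. Second Order Necessary and Sufficient Optimality Conditions

Since a control may have several states, we work with pairs $y=(q,\mathbf u)$. Set

$$
X=Q\times V,\qquad \|y\|_X^2=\|q\|_\Gamma^2+\|\mathbf u\|_V^2,\qquad H(y)=F(\mathbf u)-Bq.
$$

By Theorem 3.5, the feasible pairs are exactly the zeros of $H$ in $Q_{\rm ad}\times W$.

**Proposition 4.1.** *Problem (NLP) has a global minimizer.*

*Proof.* Feasible pairs exist by Lemma 3.1. Apply Corollary 3.6 to a minimizing sequence and use the weak lower semicontinuity of $J$. $\square$

**Definition 4.2.** A feasible pair $\bar y$ is a *local minimizer* if there are $\rho>0$ and $\sigma\ge0$ such that

$$
J(y)\ge J(\bar y)+\sigma\|y-\bar y\|_X^2\quad\text{for all feasible $y$ with }\|q-\bar q\|_\Gamma+\|\varphi-\bar\varphi\|\le\rho. \tag{4.1}
$$

If $\sigma>0$ is possible, we speak of *quadratic growth*.

The displacement is determined by $(q,\varphi)$. By Corollary 3.6, the $L^2$-distance in (4.1) therefore induces the topology of $Q\times W$ on the feasible set.

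Fix a feasible pair $\bar y$, and evaluate all derivatives there. Put $\mathbf j=(\bar u-u_d,0)\in W^\times$ and $\mathcal L_{\lambda,\mathbf z}=\lambda J-\langle H,\mathbf z\rangle$. Let $\mathcal M$ be the set of $(\lambda,\mathbf z)\in[0,\infty)\times W$ with $\lambda+\|\mathbf z\|_V=1$ and

$$
F'(\bar{\mathbf u})\mathbf z=\lambda\mathbf j, \tag{AE}
$$

$$
(z^u+\lambda\alpha\bar q,q-\bar q)_\Gamma\ge0\qquad\forall q\in Q_{\rm ad}. \tag{VE}
$$

By Lemma 3.8, $\mathcal M$ is a compact subset of a finite-dimensional space. We call $\bar y$ a *KKT point* if some element of $\mathcal M$ has $\lambda>0$. Elements with $\lambda=0$ are called *abnormal*.

The *critical cone* $\mathbf C(\bar y)$ consists of all $\xi=(h,\mathbf d)\in X$ such that

$$
F'(\bar{\mathbf u})\mathbf d=Bh,\qquad J'\xi\le0,\qquad h_i\ge0\text{ where }\bar q_i=q_{a,i},\qquad h_i\le0\text{ where }\bar q_i=q_{b,i}.
$$

The second derivative of the Lagrangian is

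$$
\mathcal L_{\lambda,\mathbf z}''[\xi,\xi]=\lambda\big(\|d^u\|^2+\alpha\|h\|_\Gamma^2\big)-\langle F''(\bar{\mathbf u})[\mathbf d,\mathbf d],\mathbf z\rangle. \tag{4.2}
$$

It is jointly continuous on $\mathcal M\times X$. We also need the convex cone of radial directions,

$$
\mathcal R=\{t(q-\bar q):t\ge0,\ q\in Q_{\rm ad}\}\times W.
$$

**Lemma 4.3.** *The set $\mathbf C(\bar y)\cap\mathcal R$ is dense in $\mathbf C(\bar y)$ with respect to the norm of $X$.*

*Proof.* Let $(h,\mathbf d)\in\mathbf C(\bar y)$, and regard controls as scalar functions on $\Gamma\times\{1,\dots,n\}$. The sets $E_k=\{q_a\le\bar q+h/k\le q_b\}$ increase to a set of full measure. Choose a basis $(\boldsymbol\nu_i)$ of $\mathcal N$, and a bounded linear map $S\colon V^*\to V$ with $F'S=\mathrm{id}$ on the range of $F'$. Define a bounded linear map from $Q$ to a Euclidean space by

$$
\Pi\tilde h=\Big(\big((\tilde h,\nu_i^u)_\Gamma\big)_i,\ J'(\tilde h,SB\tilde h)\Big).
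$$

Let $U$ be the vector space of bounded measurable functions that vanish outside some $E_k$. The space $Z=\{\Pi(\chi h):\chi\in U\}$ is finite-dimensional, so it contains $\Pi h=\lim_k\Pi(1_{E_k}h)$. Choose a subspace $U_0\subset U$ that is mapped bijectively onto $Z$. Then there are $\chi_k\in U_0$ with

$$
\Pi(\chi_kh)=\Pi(h-1_{E_k}h),\qquad \|\chi_k\|_\infty\to0.
$$

Put $h_k=(1_{E_k}+\chi_k)h$. Then $h_k\to h$ and $\Pi h_k=\Pi h$. For large $k$, the factor $1_{E_k}+\chi_k$ lies in $[0,2]$ and vanishes outside $E_k$, so $\bar q+h_k/(2k)\in Q_{\rm ad}$.

Finally, put $\mathbf d_k=\mathbf d+SB(h_k-h)$, which converges to $\mathbf d$ in $V$. The identity $\Pi h_k=\Pi h$ gives $F'\mathbf d_k=Bh_k$ and $J'(h_k,\mathbf d_k)=J'(h,\mathbf d)$. By Lemma 3.8, $\mathbf d_k\in W$. $\square$

Equip $\mathbb R\times W^\times$ with the maximum norm, and consider the convex cone

$$
\mathcal D=\{(J'\zeta+t,H'\zeta):\zeta\in\mathcal R,\ t\ge0\}.
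$$

**Lemma 4.4.** *The cone $\mathcal D$ contains a closed subspace of finite codimension. Every nonzero continuous linear functional that is nonnegative on $\mathcal D$ is a positive multiple of*

$$
\pi_{\lambda,\mathbf z}(t,\mathbf f)=\lambda t-\langle\mathbf f,\mathbf z\rangle\qquad\text{for some }(\lambda,\mathbf z)\in\mathcal M.
$$

*Proof.* The cone contains the range of the Fredholm operator $W\ni\mathbf w\mapsto(\langle\mathbf j,\mathbf w\rangle,F'\mathbf w)$.

Let $(\lambda,\ell)\in\mathbb R\times(W^\times)^*$ be nonnegative on $\mathcal D$. Then $\lambda\ge0$, and $\lambda\langle\mathbf j,\mathbf w\rangle+\ell(F'\mathbf w)=0$ for all $\mathbf w\in W$. Thus $\lambda\mathbf j$ vanishes on $\mathcal N$, so $\lambda\mathbf j=F'\mathbf z_0$ for some $\mathbf z_0\in W$. By symmetry, $\ell+\langle\cdot,\mathbf z_0\rangle$ vanishes on $F'W=W^\times\cap\mathcal N^\perp$. It is therefore given by pairing with an element of $\mathcal N$. Hence $\ell=-\langle\cdot,\mathbf z\rangle$ for a solution $\mathbf z\in W$ of (AE). The choice $\zeta=(q-\bar q,0)$ gives (VE). $\square$

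We can now prove the necessary condition.

**Theorem 4.5.** *Let Assumption 2.1 hold, let $\gamma,\eta\ge0$, and let the feasible pair $\bar y$ satisfy (4.1) with some $\sigma\ge0$. Then for every $\xi\in\mathbf C(\bar y)$ there is $(\lambda,\mathbf z)\in\mathcal M$ with*

$$
\mathcal L_{\lambda,\mathbf z}''[\xi,\xi]\ge2\sigma\lambda\|\xi\|_X^2.
$$

*In particular, at every local minimizer, $\mathcal M\ne\emptyset$ and*

$$
\mathcal Q(\xi):=\max_{(\lambda,\mathbf z)\in\mathcal M}\mathcal L_{\lambda,\mathbf z}''[\xi,\xi]\ge0\qquad\forall\xi\in\mathbf C(\bar y). \tag{4.3}
$$

*Proof.* By Lemma 4.3 and the compactness of $\mathcal M$, we may assume $\xi\in\mathcal R$. The quadratic functional $\tilde J(y)=J(y)-\sigma\|y-\bar y\|_X^2$ has a local minimum on the feasible set at $\bar y$, and $\tilde J'=J'$. Put

$$
\mathbf p=-\big(\tilde J''[\xi,\xi],H''[\xi,\xi]\big).
$$

If $\mathbf p\notin\operatorname{int}\mathcal D$, we separate $\mathbf p$ from $\mathcal D$ in the finite-dimensional quotient provided by Lemma 4.4. This gives $(\lambda,\mathbf z)\in\mathcal M$ with $\pi_{\lambda,\mathbf z}(\mathbf p)\le0$, which is the assertion.

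Suppose instead that $\mathbf p\in\operatorname{int}\mathcal D$. Then $H'\mathcal R$ spans $W^\times$. Hence there are $(h_i,0)\in\mathcal R$, $i=1,\dots,l$, such that $Bh_1,\dots,Bh_l$ and $F'W$ span $W^\times$. Let $\zeta_1=(\sum_{i=1}^lh_i,0)$. For small $\delta>0$,

$$
\mathbf p-(\delta,0)-\delta(J'\zeta_1,H'\zeta_1)\in\mathcal D.
$$

So there is $\zeta_0=(h_0,\mathbf w_0)\in\mathcal R$ such that $\zeta^*=\zeta_0+\delta\zeta_1$ satisfies

$$
H'\zeta^*+H''[\xi,\xi]=0,\qquad J'\zeta^*+\tilde J''[\xi,\xi]\le-\delta.
$$

For $(a,\mathbf w)\in\mathbb R^{l+1}\times W$, write $\zeta=(\sum_{i=0}^la_ih_i,\mathbf w)$ and define

$$
\Psi(t,a,\mathbf w)=\begin{cases}2t^{-2}H(\bar y+t\xi+\tfrac12t^2\zeta),&t\ne0,\\ H'\zeta+H''[\xi,\xi],&t=0.\end{cases}
$$

Since $H(\bar y)=0$ and $H'\xi=0$, Proposition 3.7 shows that $\Psi$ and its derivative in $(a,\mathbf w)$ are continuous. At $t=0$, $a=(1,\delta,\dots,\delta)$ and $\mathbf w=\mathbf w_0$, the map vanishes, and this derivative is surjective with finite-dimensional kernel. The implicit function theorem gives $\zeta(t)\to\zeta^*$ such that $y(t)=\bar y+t\xi+\frac12t^2\zeta(t)$ solves $H(y(t))=0$.

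The coefficients $a_i(t)$ remain positive. By the convexity of $Q_{\rm ad}$, the pair $y(t)$ is therefore feasible for small $t>0$. But $J'\xi\le0$ gives

$$
\tilde J(y(t))\le\tilde J(\bar y)-\tfrac12\delta t^2+o(t^2),
$$

which contradicts local minimality. The choice $\xi=0$ shows that $\mathcal M\ne\emptyset$. $\square$

The sufficient condition is the strict form of (4.3) on the same cone.

**Assumption 4.6 (SSC).** The pair $\bar y$ is a KKT point, and $\mathcal Q(\xi)>0$ for all $\xi\in\mathbf C(\bar y)\setminus\{0\}$.

**Theorem 4.7.** *Let Assumption 2.1 hold, let $\gamma,\eta\ge0$, and let $\bar y$ be a KKT point. The following are equivalent.*

*(i) Assumption 4.6 holds.*

*(ii) There is $c>0$ with $\mathcal Q(\xi)\ge c\|\xi\|_X^2$ for all $\xi\in\mathbf C(\bar y)$.*

*(iii) There is $\sigma>0$ such that all $y\in Q_{\rm ad}\times W$ in a $Q\times W$-neighborhood of $\bar y$ satisfy*

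$$
\max\{J(y)-J(\bar y),\ \|H(y)\|_{V^*}\}\ge\sigma\|y-\bar y\|_X^2.
$$

*Each of them implies quadratic growth in the sense of (4.1). If $\mathcal M$ has no abnormal element, each is equivalent to quadratic growth.*

*Proof.* (1) Assume (i), and suppose that (iii) fails. Then there are $y_k\in Q_{\rm ad}\times W$ with $y_k\to\bar y$ in $Q\times W$, $t_k:=\|y_k-\bar y\|_X>0$, and

$$
J(y_k)-J(\bar y)\le t_k^2/k,\qquad \|H(y_k)\|_{V^*}\le t_k^2/k.
$$

Along a subsequence, $\xi_k=(h_k,\mathbf d_k)=(y_k-\bar y)/t_k$ converges weakly in $X$ to some $\xi=(h,\mathbf d)$. By (3.6), $F'\mathbf d_k-Bh_k\to0$ in $V^*$. Since $B$ is compact and $F'$ is Fredholm, $\mathbf d_k\to\mathbf d$ strongly in $V$ and $F'\mathbf d=Bh$. The sign conditions on $h_k$ pass to the weak limit. The convexity of $J$ gives $J'\xi_k\le t_k/k$. Thus $\xi\in\mathbf C(\bar y)$.

Let $(\lambda,\mathbf z)\in\mathcal M$. By (AE) and (VE), $\mathcal L'_{\lambda,\mathbf z}\xi_k\ge0$. Hence (3.7) yields

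$$
\frac{t_k^2}k\ge\mathcal L_{\lambda,\mathbf z}(y_k)-\mathcal L_{\lambda,\mathbf z}(\bar y)\ge\frac{t_k^2}2\mathcal L''_{\lambda,\mathbf z}[\xi_k,\xi_k]-ct_k^2\|\mathbf u_k-\bar{\mathbf u}\|_W.
$$

Divide by $t_k^2/2$. Since $\|h_k\|_\Gamma^2\to1-\|\mathbf d\|_V^2$, the limit is

$$
\mathcal L''_{\lambda,\mathbf z}[\xi,\xi]+\lambda\alpha(1-\|\xi\|_X^2)\le0.
$$

The second term is nonnegative. If $\xi\ne0$, this contradicts (i). If $\xi=0$, it contradicts the existence of a multiplier with $\lambda>0$.

(2) Assume (iii). Let $0\ne\xi\in\mathbf C(\bar y)\cap\mathcal R$ and $\zeta\in\mathcal R$. Insert $y=\bar y+t\xi+\frac12t^2\zeta$ and let $t\downarrow0$. This gives

$$
2\sigma\|\xi\|_X^2\le\max\big\{J'\zeta+J''[\xi,\xi],\ \|H'\zeta+H''[\xi,\xi]\|_{W^\times}\big\}.
$$

So $\mathbf p=-(J''[\xi,\xi],H''[\xi,\xi])$ has distance at least $2\sigma\|\xi\|_X^2$ from $\mathcal D$. By the Hahn–Banach theorem and Lemma 4.4, there is $(\lambda,\mathbf z)\in\mathcal M$ with

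$$
\mathcal L''_{\lambda,\mathbf z}[\xi,\xi]=-\pi_{\lambda,\mathbf z}(\mathbf p)\ge2\sigma\|\pi_{\lambda,\mathbf z}\|\,\|\xi\|_X^2.
$$

The norm $\|\pi_{\lambda,\mathbf z}\|$ has a positive minimum on the compact set $\mathcal M$. Lemma 4.3 now gives (ii), and (ii) clearly implies (i).

(3) By the observation after Definition 4.2, (iii) implies (4.1) with $\sigma>0$. Conversely, if (4.1) holds with $\sigma>0$ and every multiplier has $\lambda>0$, then Theorem 4.5 gives (i). $\square$

When a control-to-state operator exists, the results take the form used in [13].

**Corollary 4.8.** *Let Assumption 2.1 hold, and let $\bar q\in Q_{\rm ad}$. Suppose that (EL) has a unique weak solution $G(q)$ for every $q\in Q_{\rm ad}$, and that $F'(G(\bar q))$ is injective. Both hold, for all $\gamma\ge0$, if $\varphi^-$ is continuous and (3.9) is satisfied.*

*Then $f(q)=J(q,G(q))$ has a $C^2$ extension to an $L^s(\Gamma)$-neighborhood of $\bar q$, and $f'(\bar q)$ and $f''(\bar q)$ extend continuously to $Q$. Let $\mathbf C(\bar q)$ be the set of $h\in Q$ that satisfy $f'(\bar q)h=0$ and the sign conditions in the definition of $\mathbf C(\bar y)$.*

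*(a) If $\bar q$ is an $L^2(\Gamma)$-local minimizer of $f$ on $Q_{\rm ad}$, then $f'(\bar q)(q-\bar q)\ge0$ on $Q_{\rm ad}$ and $f''(\bar q)[h,h]\ge0$ on $\mathbf C(\bar q)$.*

*(b) The inequality $f(q)\ge f(\bar q)+\sigma\|q-\bar q\|_\Gamma^2$ holds with some $\sigma>0$ in an $L^2(\Gamma)$-neighborhood of $\bar q$ in $Q_{\rm ad}$ if and only if $f'(\bar q)(q-\bar q)\ge0$ on $Q_{\rm ad}$ and $f''(\bar q)[h,h]>0$ on $\mathbf C(\bar q)\setminus\{0\}$.*

*Proof.* By Lemma 3.8, $F'$ is invertible in both settings. The implicit function theorem in $L^s(\Gamma)\times W$ gives the extension. With $\bar{\mathbf z}=(F')^{-1}\mathbf j$ and $\xi=(h,(F')^{-1}Bh)$, the chain rule yields

$$
f'(\bar q)h=J'\xi=(\bar z^u+\alpha\bar q,h)_\Gamma,\qquad f''(\bar q)[h,h]=\mathcal L''_{1,\bar{\mathbf z}}[\xi,\xi].
$$

Both expressions are continuous on $Q$. The set $\mathcal M$ is nonempty exactly when the variational inequality holds. In that case it consists of one positive multiple of $(1,\bar{\mathbf z})$, and $h\mapsto\xi$ maps $\mathbf C(\bar q)$ bijectively onto $\mathbf C(\bar y)$.

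By Corollary 3.6, $G$ is continuous from $Q_{\rm ad}\subset Q$ to $W$. Then (3.6) gives $\|G(q)-G(\bar q)\|_V\le c\|q-\bar q\|_\Gamma$ near $\bar q$. Local minimality and quadratic growth of $f$ are therefore equivalent to the notions in Definition 4.2. Theorems 4.5 and 4.7 complete the proof. $\square$

**Remark 4.9.** Abnormal multipliers are absent exactly when no nonzero $\mathbf z\in\mathcal N$ satisfies $(z^u,q-\bar q)_\Gamma\ge0$ on $Q_{\rm ad}$. This is implied by the trivial kernel assumption of [18], but it allows $\mathcal N\ne\{0\}$. As usual for Fritz John conditions, (4.3) carries no information if $\mathcal M$ contains both $(0,\mathbf z)$ and $(0,-\mathbf z)$. The equivalence of (i)–(iii) at KKT points, and their sufficiency, remain valid in that case.

## 5. Discussion of the Regularity Assumption

### 5.1. Admissible Bodies

A *wedge* is a set $S\times\mathbb R^{n-2}$, where $S$ is an open planar sector with angle in $(0,2\pi)$. Its Dirichlet part consists of none, one or both of its closed faces. We call $(\Omega,\Gamma_D)$ a *domain with edges* if, near each boundary point, it is $C^1$-diffeomorphic to a wedge with its Dirichlet part. The angle $\pi$ covers smooth boundaries and smooth Dirichlet–Neumann interfaces.

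For $n=3$, we call $(\Omega,\Gamma_D)$ *creased* if $\partial\Omega$ is connected, $\Gamma\ne\emptyset$, and the following holds near each point of $\overline\Gamma\cap\Gamma_D$. In suitable Cartesian coordinates, there are Lipschitz functions $\phi,\psi$ and $\delta>0$ with

$$
\Omega=\{x_3>\phi(x_1,x_2)\},\qquad \Gamma=\partial\Omega\cap\{x_1>\psi(x_2)\},
$$

where $\partial_1\phi\ge\delta$ a.e. on $\{x_1>\psi(x_2)\}$ and $\partial_1\phi\le-\delta$ a.e. on its complement. This is a special case of the notion used in [4].

A box clamped at one face is creased. Indeed, for the positive octant clamped on $\{x_3=0\}$, take the first axis along $(-1,-1,2)$ and the third along $(1,1,1)$.

**Proposition 5.1.** *Assumption 2.1 holds in each of the following cases:*

*(a) $n=2$;*

*(b) $n\ge3$, $\mathbb C$ is continuous on $\overline\Omega$, and $(\Omega,\Gamma_D)$ is a domain with edges;*

*(c) $n=3$, $\mathbb C$ is constant and isotropic with positive Lamé constants, and $(\Omega,\Gamma_D)$ is creased.*

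*Proof.* It suffices to prove (2.3) for small $r$ and small $\rho/r$.

(a) Lemma 3.2 and Hölder's inequality give (2.3) with $\mu_0=2-4/p>0$.

(b) First consider a wedge, or $\mathbb R^n$, with a constant tensor. Write points as $(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. By scaling, Korn's inequality for compactly supported fields and Lemma 3.2 hold at all radii, so we may take $r=1$.

Difference quotients in $x''$ of a local solution $v$ are again local solutions. Repeated use of Caccioppoli's inequality, followed by Lemma 3.2, gives

$$
\|\nabla\partial_{x''}^\nu v\|_{L^p(\Omega_{1/4})}\le c\|\nabla v\|_{L^2(\Omega_1)}\qquad(|\nu|\le n).
$$

On the concentric product of balls of radius $1/8$, Sobolev's embedding in $x''$ bounds $\sup_{x''}|\nabla v|$ in $L^p(dx')$. Hölder's inequality in $x'$ then yields

$$
\int_{\Omega_\rho}|\nabla v|^2\le c\rho^{n-2}\rho^{2-4/p}\int_{\Omega_1}|\nabla v|^2.
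$$

In the general case, fix $x_0\in\overline\Omega$. A linear image of a wedge is congruent to a wedge, so we may assume that the chart has derivative $I$ at $x_0$. The transformed bilinear form has continuous coefficients, which agree at $x_0$ with those of $(\mathbb C(x_0)e(\cdot),e(\cdot))$. On a small neighborhood they differ from these by at most $\delta$. Comparison as in (3.1) and (3.2) gives, for balls in that neighborhood,

$$
\int_{\Omega_\rho}|\nabla v|^2\le c\big((\rho/r)^{n-4/p}+\delta^2\big)\int_{\Omega_r}|\nabla v|^2.
$$

Since $n-4/p>n-2$, (F3) and a finite covering of $\overline\Omega$ prove (b).

(c) We use the theorem of Brown and Mitrea [4]. On a creased domain and for $p$ near $2$, the homogeneous Lamé system with Dirichlet data in $W^{1,p}(\Gamma_D)$ and traction in $L^p(\Gamma)$ has a unique solution whose gradient has its nontangential maximal function in $L^p(\partial\Omega)$, with the corresponding estimate. This maximal function controls the gradient in $L^{3p/2}(\Omega)$, see [15, Section 9]. For $p\ge2$, this solution is the variational one.

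Fix such a $p\in(2,4]$, and put $p_1=3p/(p+2)\le2$. The Kelvin potential of a volume force $f\in L^{p_1}$ lies in $W^{2,p_1}(\Omega)$. Its gradient lies in $L^{3p/2}(\Omega)$ and has a trace in $L^p(\partial\Omega)$. Subtracting this potential shows that the solution $\tilde v\in V_u$ with volume force $f$ and traction $t$ satisfies

$$
\|\nabla\tilde v\|_{L^{3p/2}}\le c\big(\|f\|_{L^{p_1}}+\|t\|_{L^p(\Gamma)}\big). \tag{5.1}
$$

Let $v$ be as in Assumption 2.1. Put $r'=r/\Lambda$, $w=v-v_{x,r'}$ and $E=\|\nabla v\|_{L^2(\Omega_r)}$, and let $\zeta$ be a smooth cutoff between $B_{r'/2}(x)$ and $B_{r'}(x)$. The data of $\tilde v=\zeta w$ are supported in $B_{r'}(x)$ and satisfy

$$
|f|\le c\big(r^{-1}|\nabla v|+r^{-2}|w|\big),\qquad |t|\le c|w\otimes\nabla\zeta|.
$$

By (2.2) and the trace embedding $H^1(\Omega)\hookrightarrow L^4(\partial\Omega)$, we have $\|f\|+\|t\|_{L^4(\Gamma)}\le cE/r$. By Hölder's inequality, the right-hand side of (5.1) is at most $cr^{2/p-3/2}E$. A further application of Hölder's inequality gives (2.3) with $\mu_0=3-4/p>1$. $\square$

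We make no claim for arbitrary three-dimensional polyhedra with arbitrary mixed boundary conditions.

### 5.2. A Counterexample

In the plane, Theorem 4.7 holds for every measurable elasticity tensor. We show that this is false in three dimensions. The tensor is modeled on De Giorgi's example [7].

**Theorem 5.2.** *Let $\Omega=(-1,1)^3$, let $\Gamma_D$ be the face $\{x_3=1\}$, and let $\varphi^-=1$ and $Q_{\rm ad}=\{|q_i|\le1\}$. There are a bounded, measurable, symmetric, uniformly positive definite tensor $\mathbb C$, a target $u_d\in C_c^\infty(\Omega;\mathbb R^3)$ and a load $h\in L^\infty(\Gamma;\mathbb R^3)$ with the following properties for all $\gamma,\eta\ge0$ and $\alpha>0$.*

*(a) The pair $\bar y$ with $\bar q=0$, $\bar u=0$ and $\bar\varphi=1$ is feasible, and its linearization is coercive on $V$. The solution $\mathbf z\in V$ of (AE) with $\lambda=1$ satisfies (VE). On every solution $(\tilde h,\mathbf d)$ of the linearized equation, the form given by (4.2) and (3.8) equals $\|d^u\|^2+\alpha\|\tilde h\|_\Gamma^2$.*

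*(b) There is $c>0$ such that, for all small $t>0$, every weak solution $\mathbf u_t$ with load $th$ satisfies*

$$
J(th,\mathbf u_t)\le J(\bar y)-ct^{3/2}.
$$

*In particular, $\bar y$ is not a local minimizer.*

*Proof.* (1) With $P=x\otimes x/|x|^2$, let

$$
v_0=|x|^{-7/5}x,\qquad \Sigma=|x|^{-7/5}(3I+7P).
$$

Then $v_0\in H^1$, $\Sigma\in L^2$, and direct computation gives

$$
e(v_0)=|x|^{-7/5}\big(I-\tfrac75P\big),\qquad \operatorname{div}\Sigma=0,\qquad \Sigma:e(v_0)=2|x|^{-14/5}.
$$

The divergence vanishes also across the origin, because $|x|^2|\Sigma|\to0$ there. Put

$$
v=\min\{1,2-2x_3\}\,\big(v_0-(0,0,M)\big)\in V_u.
$$

For $x_3<1/2$ we have $e(v)=e(v_0)$. For $x_3>1/2$ we have $\Sigma:e(v)\ge2(M\Sigma_{33}-|\Sigma||v_0|)$. Since $\Sigma$ is positive definite, a large $M$ gives

$$
\Sigma:e(v)\ge c|x|^{-14/5},\qquad |e(v)|\le c'|x|^{-7/5}\qquad\text{in }\Omega.
$$

Choose $k$ so large that $Y=k\Sigma-e(v)$ satisfies $Y:e(v)\ge|x|^{-14/5}$, and define

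$$
\mathbb CE=E+\frac{Y:E}{Y:e(v)}\,Y.
$$

This tensor is bounded and symmetric, satisfies $\mathbb C\ge\mathrm{id}$, and is smooth in $B_{1/2}\setminus\{0\}$. Moreover, $\mathbb Ce(v)=k\Sigma$. With the outer normal $\nu$ and $h=k\Sigma\nu$, we obtain

$$
(\mathbb Ce(v),e(\phi))=(h,\phi)_\Gamma\qquad\forall\phi\in V_u. \tag{5.2}
$$

Let $\zeta_0\in C_c^\infty(B_{1/2})$ equal $1$ near the origin. Put $z=-\zeta_0v$ and $u_d=\operatorname{div}\mathbb Ce(z)$. Then $u_d$ vanishes near the origin, so it belongs to $C_c^\infty$.

(2) At $\bar{\mathbf u}=(0,1)$, the linearization decouples into two coercive operators. The adjoint state is $\mathbf z=(z,0)$. Since $z=0$ on $\Gamma$, (VE) holds. Every solution of the linearized equation has $d^\varphi=0$, so all terms in (3.8) vanish. This proves (a).

(3) Write $g_t=g(\varphi_t)$, so that $1-g_t=(1-\kappa)(1-\varphi_t^2)$. The penalty vanishes because $\varphi_t\le1$. By Lemma 3.1, $\|u_t\|_{H^1}\le ct$. Testing the phase-field equation with $1$ gives $\int(1-\varphi_t)\le ct^2$. Hence $\|1-\varphi_t\|+\|1-g_t\|\le ct$.

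Since $(g_t\mathbb Ce(u_t),e(z))=t(h,z)_\Gamma=0$, and since $z+v$ is Lipschitz continuous,

$$
\begin{aligned}
J(th,\mathbf u_t)-J(\bar y)&=(\mathbb Ce(u_t),e(z))+O(t^2)\\
&=-((1-g_t)\mathbb Ce(u_t),e(v))+O(t^2).
\end{aligned}
$$

Put $w=u_t-tv$ and $I_t=((1-g_t)\mathbb Ce(v),e(v))$. By (5.2),

$$
(g_t\mathbb Ce(w),e(w))=t((1-g_t)\mathbb Ce(v),e(w)).
$$

The right-hand side is therefore nonnegative, and the Cauchy–Schwarz inequality gives $\|e(w)\|^2\le ct^2I_t$. Inserting $u_t=tv+w$ above, we obtain

$$
J(th,\mathbf u_t)-J(\bar y)\le-tI_t+O(t^2). \tag{5.3}
$$

(4) It remains to bound $I_t$ from below. Let $\rho<1/4$, and let $\zeta$ be a cutoff between $B_\rho$ and $B_{2\rho}$. Test the phase-field equation with $\zeta^2\varphi_t$. Since $\nabla\varphi_t\cdot\nabla(\zeta^2\varphi_t)\ge-|\nabla\zeta|^2$, we get

$$
\int_{B_\rho}\varphi_t^2|e(u_t)|^2\le c\rho.
$$

Splitting $1=(1-\varphi_t^2)+\varphi_t^2$ and using $tv=u_t-w$, we find

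$$
t^2\int_{B_\rho}|e(v)|^2\le ct^2I_t+2\int_{B_\rho}\varphi_t^2|e(u_t)|^2+2\|e(w)\|^2\le c(t^2I_t+\rho).
$$

The left-hand side is a positive multiple of $t^2\rho^{1/5}$. The choice $\rho=\delta t^{5/2}$ with a small fixed $\delta>0$ gives $I_t\ge ct^{1/2}$. Together with (5.3), this proves (b). Finally, $th\to0$ in $Q$ and $\varphi_t\to1$ in $L^2$, so $\bar y$ is not a local minimizer. $\square$
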